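\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\title{On the Largest Jordan Block of Banded Zero-Spread Laplacians with Many Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Laplacians of size $N$ and bandwidth $b$ with spectrum $\{0,1,\dots,1\}$, the most favorable one for synchronization. Dieci, Elia and Pugliese showed that the smallest possible size of the largest Jordan block is about $N/(2b)$, using networks driven by at most $b+1$ leaders. For every $b\ge5$ we determine the cost of having more leaders: with at least $c$ leaders, the optimal size is $\lceil (N+c-2)/(2b)\rceil$ or one more. For strongly connected networks, with $b\ge5$ and $N\not\equiv0,1\pmod b$, it is exactly $\lceil (N-1)/b\rceil$, the diameter of the band. The main step is a construction of bandwidth $4$, for odd $N$, in which all arcs of the band are active. All weights are nonnegative, but some are very small.
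\end{abstract}

\section{Introduction}\label{intro}
Let $N$ identical agents be coupled diffusively:
\[
\dot{\boldsymbol x}_i=\varphi(\boldsymbol x_i)-\sum_{j=1}^N L_{ij}\,\Gamma\boldsymbol x_j,\qquad i=1,\dots,N.
\]
The matrix $\Gamma$ selects the interacting components, and $L$ is a Laplacian: its off-diagonal entries are nonpositive and its rows sum to zero. The arc from $j$ to $i$ is \emph{active} if $L_{ij}<0$. We say that $L$ has \emph{bandwidth} $b$ if $L_{ij}=0$ for $|i-j|>b$.

\subsection{The spread and the transient}
The master stability function \cite{PC} tests a synchronous solution by asking whether the nonzero eigenvalues of $L$ lie in a region determined by the agent and by $\Gamma$. The best case is that of equal eigenvalues \cite{NM06,NM10}. After scaling, this means that $L$ has spectrum $\{0,1,\dots,1\}$, and we then say that $L$ has \emph{zero spread}.

Such Laplacians are rarely diagonalizable. Write $m(L)$ for the size of the largest Jordan block of the eigenvalue $1$. The decay estimates for the linearized network contain a polynomial in time of degree $m(L)-1$, so one wants $m(L)$ to be small \cite{NM06,DEP}. For bandwidth $b$, Dieci, Elia and Pugliese \cite[Theorems 5 and 7]{DEP} proved that $m(L)\ge\lceil (N-1)/(2b)\rceil$ and constructed networks with $m(L)$ about $N/(2b)$.

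\subsection{The leaders}
If $L$ has zero spread, there is a unique $w\ge0$ with $w^TL=0$ and $w^T\ones=1$. The nodes with $w_j>0$ form the source strongly connected component, and we call them the \emph{leaders}. The other nodes have no influence on the motion to which the network synchronizes.

The hierarchical networks of \cite{NM06} have one leader. A tridiagonal zero-spread Laplacian has at most two \cite[Theorem 1]{DEP}, and the banded families of \cite{DEP} have at most $b+1$. A $4\times4$ example in \cite[Remark 6]{DEP} shows that these families are not exhaustive. This raises the question of how small $m(L)$ can be when many agents, or all of them, must be leaders.

Let $\mu(N,b,c)$ be the least value of $m(L)$ over zero-spread Laplacians of size $N\ge2$ and bandwidth $b$ with at least $c$ leaders. For $b\ge5$ and $1\le c\le N$ we prove
\begin{gather}
\ceil{\frac{N-1}{b}}\le\mu(N,b,N)\le\ceil{\frac{N+1}{b}},\label{main1}\\
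\ceil{\frac{N+c-2}{2b}}\le\mu(N,b,c)\le\ceil{\frac{N+c-2}{2b}}+1.\label{main2}
\end{gather}
The two sides of \eqref{main1} agree unless $N\equiv0,1\pmod b$. Thus, for these bandwidths, strong connectivity costs asymptotically a factor of two.

The lower bounds are a short extension of the argument in \cite{DEP}, and our contribution is the construction. Its difficulty is that a strongly connected network has no triangular form. The many cancellations needed for short Jordan blocks must then be produced with off-diagonal entries of one sign.

In Section~\ref{four} we construct Laplacians of bandwidth $4$. In Section~\ref{wide} we enlarge them to bandwidth $b\ge5$ without increasing the largest Jordan block, and prove \eqref{main1} and \eqref{main2}. Inequalities between matrices are entrywise, $e_j$ denotes a coordinate vector, and $x-A$ stands for $xI-A$.

\section{Bandwidth $4$ Laplacians with $\lambda_2=\ldots=\lambda_N=1$}\label{four}

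\begin{theorem}\label{thm:four}
For every odd $n\ge5$ there is a zero-spread Laplacian $L$ of size $n$ and bandwidth $4$, with all arcs of the band active, such that $m(L)=\lceil (n+1)/4\rceil$. For $n=4m-1$, its Jordan blocks for the eigenvalue $1$ have sizes $m,m,m-1,m-1$.
\end{theorem}

Row sums can be ignored in the construction. Suppose that $A$ is irreducible, has nonnegative off-diagonal entries, and has spectrum $\{1,0,\dots,0\}$. The Perron--Frobenius theorem, applied to $A+tI$ with $t$ large, gives $r>0$ with $Ar=r$. Then
\begin{equation}\label{toL}
L=I-\diag(r)^{-1}A\diag(r)
\end{equation}
is a zero-spread Laplacian with the same off-diagonal pattern and the same Jordan block sizes as $A$.

\begin{definition}
A matrix $A\in\R^{n\times n}$, $n\ge5$, is \emph{admissible} if it has bandwidth $4$, spectrum $\{1,0,\dots,0\}$, and $A_{ij}>0$ for $0<|i-j|\le4$. Its \emph{index} is the size of its largest Jordan block for the eigenvalue $0$.
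\end{definition}

For such an $A$, let $\Pi$ be the spectral projector of the eigenvalue $1$, and let $Z=A-\Pi$. The index is the order of the pole at $x=0$ of
\[
R(x)=(x-A)^{-1}=\frac{\Pi}{x-1}+\frac{I-\Pi}{x}+\sum_{k\ge1}\frac{Z^k}{x^{k+1}}.
\]
Let $G(x)$ be the trailing $4\times4$ block of $R(x)$.

We often use \emph{back substitution}. Since $A_{j,j-4}\ne0$, row $j$ of $(x-A)y$ expresses $y_{j-4}$ through later entries of $y$. Hence a null vector of $A$ is determined by its last four entries. Also, if $(x-A)y(x)$ is analytic at $0$, then the pole of $y$ at $0$ has the same order as that of its last four entries. The same statements hold for row vectors. Consequently the index $m$ is the order of the pole of $G$ at $0$, and for $m\ge2$ the matrix $Z^{m-1}$ has the same rank as its trailing $4\times4$ block.

\subsection{Adding two nodes}
Let $F(x)=\sum_kF_kx^k$ be the Laurent series at $0$ of a rational matrix with two columns. For a small invertible $D\in\R^{2\times2}$ put $F\ev D=\sum_kF_kD^k$. Comparing series gives
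\begin{equation}\label{rule}
(\tilde FF)\ev D=\bigl(\tilde F\cdot F\ev D\bigr)\ev D.
\end{equation}
A \emph{border} is a pair $C\in\R^{2\times4}$, $B\in\R^{4\times2}$ with $C_{21}=B_{12}=0$ and all other entries positive. We also regard $C$ and $B$ as $2\times n$ and $n\times2$ matrices, supported on the last four indices.

\begin{lemma}\label{lem:border}
Let $A$ be admissible. For small $\eps>0$ let $(C,B)$ be a border, with $C$ independent of $\eps$, and let $D_\eps\to0$ be invertible with positive off-diagonal entries. Suppose that $X=-(RB)\ev{D_\eps}$ satisfies $CX=D_\eps$ and tends to $0$ with $\eps$.

Then, for small $\eps$, there is an admissible matrix $\hat A=\smat{*&B\\C&D_\eps}$ which is similar to $A_0=\smat{A&0\\C&0}$ and tends to $A_0$. The trailing $6\times6$ block of its resolvent is
\begin{equation}\label{newG}
\bmat{I-\bar XC/x\\ C/x}G\bmat{I&B(x-D_\eps)^{-1}}+\bmat{0&0\\0&(x-D_\eps)^{-1}},
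\end{equation}
where $\bar X$ consists of the last four rows of $X$.
\end{lemma}

\begin{proof}
Evaluating $(x-A)RB=B$ at $D_\eps$ gives $AX-XD_\eps=B$. So, with $T=\smat{I&X\\0&I}$,
\[
T^{-1}A_0T=\bmat{A-XC&B\\C&D_\eps}.
\]
Formula \eqref{newG} for this matrix follows from
\[
(x-A_0)^{-1}=\bmat{R&0\\CR/x&I/x},\qquad RX=(X+RB)(x-D_\eps)^{-1}.
\]

It remains to restore the band in $A-XC$. For $j=n,n-1,\dots,6$, clear column $j$ above the band using row $j-4$, and then clear row $j$ to the left of the band using column $j-4$. Complete each operation to a similarity. These similarities involve only indices at most $j-4$, so they preserve the zeros already created, the border, and the block \eqref{newG}. The pivots tend to $A_{j-4,j}>0$ and $A_{j,j-4}>0$, and the multipliers tend to $0$. The leading block therefore tends to $A$, and its off-diagonal entries in the band are positive for small $\eps$.
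\end{proof}

We will add alternately a pair of nodes $\{4t,4t+1\}$, called $P$, and a pair $\{4t+2,4t+3\}$, called $Q$. For odd $n$, the last four indices consist of one pair of each kind.

\begin{definition}
An admissible matrix of odd size has \emph{type} $(m,s)$, where $m\ge2$ and $0\le s<m$, if
\begin{equation}\label{type}
G_{PP}=x^{-m}h,\quad G_{QP}=\alpha G_{PP},\quad G_{PQ}=G_{PP}\beta,\quad G_{QQ}=\alpha G_{PP}\beta+x^{-s}f,
\end{equation}
where $h,\alpha,\beta,f$ are analytic at $0$ and $h(0)$ is invertible. We write $h_k,\alpha_k,\beta_k,f_k$ for their Taylor coefficients.
\end{definition}

A matrix of type $(m,s)$ has index $m$ and $\rank Z^{m-1}=2$.

Call a real $2\times2$ matrix \emph{regular} if its off-diagonal entries are positive and its eigenvalues $\nu_1,\nu_2$ are nonzero and of different moduli. At a regular matrix the map $D\mapsto D^k$ is a local diffeomorphism, since its derivative has eigenvalues $k\nu_i^{k-1}$ and $(\nu_1^k-\nu_2^k)/(\nu_1-\nu_2)$.

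We write $Y_\eps\simeq Y$ if $\eps^kY_\eps\to Y$ for some integer $k$, so that strict sign conditions on $Y$ pass to $Y_\eps$. Hats refer to the enlarged matrix.

\begin{lemma}[Adding a pair $P$]\label{lem:P}
Let $A$ have size $4m-1$ and type $(m,m-1)$. Let $C=[C_P\ \,C_Q]$, $B^0=\smat{B_P\\B_Q}$ be a border, and put
\[
u=C_P+C_Q\alpha_0,\qquad v=B_P+\beta_0B_Q.
\]
Suppose that $-uh_0v=D^{m+1}$ with $D$ regular, and put $p=\alpha_0u^{-1}$ and $q=v^{-1}\beta_0$. Then Lemma~\ref{lem:border} applies with $B=\eps^{m+1}B^0$ and some $D_\eps=\eps D+O(\eps^2)$. The matrix $\hat A$ has type $(m+1,m-1)$, and
\begin{gather*}
\hat h_0\simeq D^m,\quad \hat\alpha_0\simeq-pD,\quad\hat\alpha_1=p,\quad\hat\beta_0\simeq-Dq,\quad\hat\beta_1\simeq q,\\
\hat f_0=(I-pC_Q)f_0(I-B_Qq).
\end{gather*}
\end{lemma}

\begin{proof}
Put $D_\eps=\eps\tilde D$. The equation $CX=D_\eps$ becomes $\tilde D^{m+1}=-uh_0v+O(\eps)$, with a remainder analytic in $(\eps,\tilde D)$. The implicit function theorem solves it near $D$. Then $X=O(\eps)$, and
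\[
X_Q=-\eps\alpha_0h_0vD^{-m}+O(\eps^2)=\eps pD+O(\eps^2).
\]

Let $K=CGB+x$. By \eqref{newG}, on the old pair $Q$ and the new pair $P$,
\[
\hat G=\bmat{I&-X_Q/x\\0&I/x}\mathcal M\bmat{I&0\\0&(x-D_\eps)^{-1}},\qquad
\mathcal M=\bmat{G_{QQ}&G_{Q\cdot}B+X_Q\\CG_{\cdot Q}&K}.
\]
Therefore
\[
\hat h=x^mK(x-D_\eps)^{-1},\quad
\hat\alpha=x\mathcal M_{12}K^{-1}-X_Q,\quad
\hat\beta=(x-D_\eps)K^{-1}\mathcal M_{21},
\]
and $x^{1-m}\hat f$ is the Schur complement of $K$ in $\mathcal M$.

Put $u(x)=C_P+C_Q\alpha$ and $v(x)=B_P+\beta B_Q$. By \eqref{type}, up to a term analytic at $0$,
\[
\mathcal M=x^{-m}\bmat{\alpha\\u(x)}h\bmat{\beta&\eps^{m+1}v(x)}
+x^{1-m}\bmat{I\\C_Q}f\bmat{I&\eps^{m+1}B_Q}.
\]
So $\mathcal M_{12}K^{-1}$ and $\eps^{m+1}K^{-1}\mathcal M_{21}$ are analytic at $0$, with values $p$ and $q$. The derivative of the latter at $0$ does not depend on $\eps$. This gives the first five formulas.

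For the last one, subtract $\alpha u(x)^{-1}$ times the second block row of $\mathcal M$ from the first. Then subtract the second block column times $\eps^{-m-1}v(x)^{-1}\beta$ from the first. The Schur complement is unchanged. The $(1,1)$ block becomes $x^{1-m}[(I-pC_Q)f_0(I-B_Qq)+O(x)]$, the off-diagonal blocks become $O(x^{1-m})$, and $K^{-1}=O(x^m)$. The formula for $\hat f_0$ follows.
\end{proof}

From now on, $C'$ and $B'$ denote an upper and a lower triangular $2\times2$ matrix, each with three positive entries.

\begin{lemma}[Adding a pair $Q$]\label{lem:Q}
Let $A$ have size $4m-3$ and type $(m,s)$ with $s=m-2$. Suppose that
\[
C'\alpha_0<0,\qquad\beta_0B'<0,\qquad -C'f_0B'=E^{s+1}
\]
with $E$ regular. Then Lemma~\ref{lem:border} applies with some $D_\eps=\eps E+O(\eps^2)$ and
\[
C=\bmat{C'&-C'\alpha_0},\qquad B_Q=\eps^{s+1}B',\qquad B_P=-(\beta B_Q)\ev{D_\eps}.
\]
The matrix $\hat A$ has type $(m,s+1)$, and
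\begin{gather}
\hat h_0=h_0,\quad\hat\alpha_0=C'\alpha_1,\quad\hat\beta_0\simeq\beta_1B',\quad
\hat f_0=-C'f_0B_QD_\eps^{-1}\simeq E^s,\notag\\
B_P=-\beta_0B_Q-\hat\beta_0D_\eps,\qquad \hat\beta_0=O(\eps^{s+1}).\label{BP}
\end{gather}
\end{lemma}

\begin{proof}
Here $Q$ precedes $P$. By \eqref{rule}, $X=-\bigl(R\smat{I\\-\beta}B_Q\bigr)\ev{D_\eps}$. We have $G\smat{I\\-\beta}=\smat{x^{-s}f\\0}$. Thus $X_P=0$, and by back substitution $R\smat{I\\-\beta}$ has a pole of order at most $s$. With $D_\eps=\eps\tilde E$, the equation $CX=D_\eps$ reads
\begin{equation}\label{Eeq}
\tilde E^{s+1}=-\sum_{k\ge0}\eps^kC'f_kB'\tilde E^k.
\end{equation}
The implicit function theorem solves it near $E$, and then $X=O(\eps)$. Since $B_P\simeq-\beta_0B'>0$, the pair $(C,B)$ is a border.

Now \eqref{newG} and \eqref{type} give $\hat h=h$ and
\[
\hat\alpha=\frac{C'(\alpha-\alpha_0)}{x},\quad
\hat\beta=(\beta B_Q+B_P)(x-D_\eps)^{-1},\quad
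\hat f=(C'fB_Q+x^{s+1})(x-D_\eps)^{-1}.
\]
Set $x=0$, and note that $\hat\beta_0=\sum_{k\ge1}\beta_kB_QD_\eps^{k-1}$.
\end{proof}

\subsection{Choosing the signs}
Both steps require a root of the \emph{negative} of a matrix built from a power of the previous root. For scalars and even exponents this is impossible. With two pairs of nodes, each pair can supply the freedom that the other lacks. We will maintain the following property.

\begin{definition}
A matrix of size $4m-1$ and type $(m,m-1)$ is \emph{good} if:
\begin{enumerate}[label=\roman*)]
\item $\alpha_0<0$, $\beta_0<0$, $\det h_0>0$, and $(\alpha_0h_0)_{22}(h_0\beta_0)_{22}<0$;
\item for even $m$, $\det f_0>0$ and $f_0$ has a negative entry; for odd $m$, $f_0$ has the sign pattern $\smat{+&+\\+&-}$.
\end{enumerate}
\end{definition}

Recall that a function of a $2\times2$ matrix $F$ with eigenvalues $\mu_1\ne\mu_2$ is given by
\begin{equation}\label{fun}
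g(F)=g(\mu_2)I+\frac{g(\mu_1)-g(\mu_2)}{\mu_1-\mu_2}(F-\mu_2I).
\end{equation}

\begin{lemma}\label{lem:signs}
Let $h_0,\alpha_0,\beta_0$ satisfy \emph{i)}, and let $k\ge3$. There are matrices $u,v,D$ of positive determinant, with $D$ regular and $-uh_0v=D^k$, such that
\begin{equation}\label{rows}
e_2^Tu=e_2^T(\xi I+\eta\alpha_0),\qquad ve_2=(\xi'I+\eta'\beta_0)e_2
\end{equation}
for some $\xi,\xi'>0$ and $\eta,\eta'\ge0$, and such that $p=\alpha_0u^{-1}$ and $q=v^{-1}\beta_0$ satisfy
\begin{equation}\label{signs}
e_2^Tp<0<e_2^TpD,\qquad qe_2<0<Dqe_2,\qquad (pD^{k-1})_{22}(D^{k-1}q)_{22}<0.
\end{equation}
\end{lemma}

\begin{proof}
For $0<\vartheta\le1$ put
\[
S_\vartheta=\bmat{1&-1-\vartheta\\\vartheta-1&1},\qquad J=\bmat{0&1\\-1&-1},
\qquad\text{so that}\qquad JS_\vartheta J^T=\bmat{1&-\vartheta\\\vartheta&0}.
\]
The principal powers of $S_1$ are $S_1^t=I-2te_1e_2^T$. Since $k\ge3$, the matrix $S=S_1$ has the following two properties: the row and column sums of $S^{1/k}$ are positive, and the second row sum and second column sum of $S^{(k-1)/k}$ have opposite signs. Fix $\vartheta<1$ so close to $1$ that $S_\vartheta$ has them too. Every $S$ near $S_\vartheta$ or $S_\vartheta^T$ then has these properties, together with negative off-diagonal entries and distinct positive eigenvalues.

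Consider
\[
W=\bmat{e_2^T\\e_2^T\alpha_0}h_0\bmat{e_2&\beta_0e_2}.
\]
By i), all three factors have positive determinant, and $W_{12}W_{21}<0$. Hence we can give the $(1,1)$ entry any value $\omega$, by adding either a nonnegative multiple of the second row to the first or a nonnegative multiple of the second column to the first. Let $\omega\to0$ with sign $(-1)^{k+1}$. The $(2,2)$ entry stays fixed, and the product of the off-diagonal entries tends to $-\det W<0$. So positive scalings of the rows and columns bring the matrix to the form
\[
(-1)^{k+1}\bmat{1&\mp\vartheta\\\pm\vartheta&O(\omega)}.
\]

Define $u$ and $v$ by letting $Ju$ be the first factor of $W$ after these row operations, and $vJ^T$ the last factor after these column operations. Then \eqref{rows} holds, and $\det u,\det v>0$. Moreover $e_2^Tp$ and $qe_2$ are positive multiples of $-\ones^T$ and $-\ones$. Finally, $-uh_0v=(-1)^kS$ with $S$ near $S_\vartheta$ or $S_\vartheta^T$. Take $D=-S^{1/k}$. It is regular by \eqref{fun}, and the two properties of $S$ give \eqref{signs}.
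\end{proof}

The induction starts from the following matrix.

\begin{example}\label{ex:base}
Let $n=5$, $Q=\{2,3\}$, $P=\{4,5\}$, and $A=\frac15\ones\ones^T+\delta VY$, where $\delta>0$ is small and
\[
V^T=\bmat{2&5&1&-9&1\\-2&-2&2&3&-1},\qquad Y=\bmat{-6&-1&-1&-1&9\\-2&-2&0&-1&5}.
\]
We have $\ones^TV=0$, $Y\ones=0$ and $YV=0$. So $A$ is admissible, $\Pi=\frac15\ones\ones^T$, and $x^2R=\delta VY+x(I-\Pi)+O(x^2)$. From \eqref{type} we get $h_0=\delta\smat{6&-66\\0&4}$ and
\begin{align*}
e_2^T\alpha_0&=-\tfrac12(1,7),&e_2^T\alpha_1h_0&=\tfrac12(-1,5),&e_2^T\alpha_1&=-\tfrac1{12\delta}(1,9),\\
\beta_0e_2&=-\tfrac14(5,1)^T,&h_0\beta_1e_2&=\tfrac14(3,-1)^T,&\beta_1e_2&=-\tfrac1{16\delta}(9,1)^T.
\end{align*}
With $s=0$, the Schur complement $f$ satisfies
\[
f^{-1}=(G^{-1})_{QQ}=x-A_{QQ}-\frac{A_{Q1}A_{1Q}}{x-A_{11}}.
\]
At $x=0$ this has value $-\delta\smat{15&15\\-5&3}+O(\delta^2)$ and derivative $I+\ones\ones^T+O(\delta)$. Hence $A$ has type $(2,0)$, the matrix $f_0$ is invertible, and
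\[
\delta(f_0)_{22}\to-\tfrac18,\qquad\delta^2(f_1)_{22}\to-\tfrac1{96}\qquad(\delta\to0).
\]
We fix $\delta$ so that $(f_0)_{22}$ and $(f_1)_{22}$ are negative.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
\emph{A good matrix of size $7$.} In Example~\ref{ex:base}, take $C'$ and $B'$ with unit diagonal and large off-diagonal entry. Then $C'\alpha_k$, $\beta_kB'$ and $C'f_kB'$ are negative for $k=0,1$. The matrix $E=-C'f_0B'$ is positive and invertible, hence regular. Apply Lemma~\ref{lem:Q}. Property i) follows from the values in the example. By \eqref{Eeq}, $\hat f_0=I+\eps C'f_1B'+O(\eps^2)$, which gives ii).

Now let $A$ be good, of size $4m-1$. We add four nodes.

\emph{The border for $P$.} Take $u,v,D,p,q$ from Lemma~\ref{lem:signs} with $k=m+1$. By \eqref{signs}, we can choose $C'$ and $B'$ with off-diagonal entries so large that
\begin{equation}\label{deep}
C'p<0<C'pD,\qquad qB'<0<DqB'.
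\end{equation}
For positive $y,z\in\R^2$, set
\[
C_Q=\bmat{y^T\\\eta e_2^T},\quad C_P=u-C_Q\alpha_0,\qquad
B_Q=\bmat{z&\eta'e_2},\quad B_P=v-\beta_0B_Q.
\]
By \eqref{rows}, the second row of $C_P$ is $\xi e_2^T$ and the second column of $B_P$ is $\xi'e_2$. Restrict $(y,z)$ to the convex set on which the first row of $C_P$ and the first column of $B_P$ are positive. Since $\alpha_0,\beta_0<0$, this set contains all large multiples of every positive pair. We then have a border, except that some entries of $C_Q$ and $B_Q$ vanish. These will be perturbed at the end.

\emph{The root for $Q$.} By Lemmas~\ref{lem:P} and \ref{lem:Q}, we need a regular $m$th root of
\[
F=-T_1f_0T_2,\qquad T_1=C'(I-pC_Q),\quad T_2=(I-B_Qq)B'.
\]
By \eqref{deep}, $T_1$ and $T_2$ are positive. Their determinants are positive too, because $\det(I-pC_Q)=\det C_P/\det u$ and $\det(I-B_Qq)=\det B_P/\det v$. If $y^Tf_0z\neq0$ and we replace $(y,z)$ by a large multiple, then all entries of $F$ take the sign of $-y^Tf_0z$.

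If $m$ is even, ii) therefore lets us arrange $F>0$, and $\det F>0$.

If $m$ is odd, ii) lets us arrange either $F>0$ or $F<0$. Put $\sigma_i=(T_1)_{i1}/(T_1)_{i2}$ and $\tau_j=(T_2)_{1j}/(T_2)_{2j}$, so that $\sigma_1>\sigma_2>0$ and $\tau_1>\tau_2>0$. The entry $F_{ij}$ has the sign of $-(\sigma_i,1)f_0(\tau_j,1)^T$. By ii), this expression is strictly decreasing in $\sigma_i$ and in $\tau_j$. So $F_{11}=0$ forces the other three entries to be positive. Move $(y,z)$ along a segment from a point with $F>0$ to a point with $F<0$, and stop just after the last zero of $F_{11}$. There $F$ has the sign pattern $\smat{-&+\\+&+}$.

In both cases $\det F/F_{11}>0$. Replace $C'$ by $\diag(t,1)C'$ with $t$ large. This preserves \eqref{deep} and changes $F$ into $\diag(t,1)F$, whose eigenvalues satisfy $\mu_1\sim tF_{11}$ and $\mu_2\to\det F/F_{11}$. Let $E$ be the $m$th root of this matrix with real eigenvalues $\nu_i$, $\nu_i^m=\mu_i$. For even $m$ we choose $\nu_1>0>\nu_2$, while for odd $m$ we have $\nu_1<0<\nu_2$. By \eqref{fun}, for $1\le k<m$ and $t\to\infty$ we have, entry by entry,
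\begin{equation}\label{Ek}
E^k\sim\bmat{\nu_1^k&\nu_1^kF_{12}/F_{11}\\ \nu_1^kF_{21}/(tF_{11})&\nu_2^k}.
\end{equation}
For even $m$, both $E$ and $E^{m-1}$ have the pattern $\smat{+&+\\+&-}$. For odd $m$, $E$ has the pattern $\smat{-&+\\+&+}$, and $E^{m-1}$ has negative off-diagonal entries and positive determinant. In both cases $E$ is regular, and $E^{m-1}$ has the property that ii) requires of $f_0$ for $m+1$.

\emph{The two steps.} Keep $C_P,B_P,C',B'$ fixed and make the vanishing entries of $C_Q$ and $B_Q$ slightly positive. The roots $D$ and $E$ vary continuously, so all strict inequalities persist. Apply Lemma~\ref{lem:P} with a small $\eps$. By \eqref{deep}, the result satisfies the hypotheses of Lemma~\ref{lem:Q} with $C'$, $B'$ and $E$. Apply that lemma with a new small $\eps$. Up to positive factors, the final $h_0,\alpha_0,\beta_0,f_0$ are as close as we wish to
\[
D^m,\qquad C'p,\qquad qB',\qquad E^{m-1}.
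\]
By \eqref{signs} and \eqref{deep}, the new matrix is good.

We have obtained admissible matrices of index $m$ and sizes $4m-3$ and $4m-1$ for every $m\ge2$, and \eqref{toL} turns them into Laplacians. By back substitution there are at most four Jordan blocks for the eigenvalue $0$ of $A$, and exactly two of them have size $m$. For $n=4m-1$ their sizes add up to $4m-2$, so the other two have size $m-1$.
\end{proof}

\begin{remark}
Using the implicit function theorem to control a spectrum within a prescribed pattern is an established idea. It underlies the nilpotent-Jacobian method; see \cite{BVV}. There one controls the characteristic polynomial, whereas here the Jordan blocks must also be kept short.
\end{remark}

\section{Bandwidth $b\ge5$ Laplacians with $\lambda_2=\ldots=\lambda_N=1$}\label{wide}
To fill a wider band, we insert up to $b-4$ new nodes, called \emph{relays}, between the two nodes of each pair $Q$. We do so by writing $A=\Psi\Phi$ and passing to $\Phi\Psi$, as in the state splitting of symbolic dynamics \cite{LM}. In general this may raise the index by one. The next lemma allows us to avoid that loss.

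Call $i$ a \emph{site} if $i\equiv2\pmod4$ and $i<n$.

\begin{lemma}\label{lem:relay}
The matrices of Section~\ref{four} can be chosen so that each of them, say $A$ of index $m$, has the following property at every site $i$. There are a row vector $\rho=\theta e_i^T+e_{i+1}^T$ with $\theta>0$, and nonnegative vectors $\kappa^L,\kappa^0,\kappa^R\in\ker Z^{m-1}$ supported respectively in $[i-3,i+3]$, $[i-2,i+3]$ and $[i-2,i+4]$, such that, with $\kappa=\kappa^L+\kappa^0+\kappa^R$:
\begin{enumerate}[label=\alph*)]
\item each of the three vectors is positive at two indices in $[i-2,i+3]$ whose columns in $Z^{m-1}$ are independent;
\item the entries $(i+4,i)$ and $(i-3,i+1)$ of $A-\kappa\rho$ vanish when they exist, and all its other off-diagonal entries in the band are positive;
\item the entries $i$ and $i+1$ of $\rho(A-\kappa\rho)$ are positive.
\end{enumerate}
\end{lemma}

\begin{proof}
In Example~\ref{ex:base} the only site is $2$. Take $\theta=1$, and let all three vectors be a small multiple of $(0,0,4,5,1)^T\in\ker Y$.

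\emph{Existing sites.} In both kinds of step, $\hat Z^{\hat m-1}$ is similar to, and tends to, the corresponding matrix $Z_0^{\hat m-1}$ for $A_0$. So the latter has rank $2$. When a pair $Q$ is added, its first $n$ rows are $[Z^{m-1}\ \,0]$. When a pair $P$ is added, its only nonzero rows are $[CZ^{m-1}\ \,0]$. In both cases its kernel is $\ker Z^{m-1}\oplus\R^2$.

Extend the three vectors by zeros. If the step creates node $i+4$, also put $C'_{11}/\theta$ in that entry of $\kappa^R$. The vectors now lie in $\ker Z_0^{\hat m-1}$. Adjust $\kappa^L_{i-3}$ and $\kappa^R_{i+4}$ by $o(1)$ to keep the two zeros in b). Then change each vector by $o(1)$ at the two indices in a), so that it lies in $\ker\hat Z^{\hat m-1}$.

The old strict inequalities persist. The new entries in columns $i$ and $i+1$ are fixed positive entries of $C$, and the only one that needs attention is the entry $(i+4,i+1)$ of $\hat A-\kappa\rho$. It equals $C'_{12}-C'_{11}/\theta$. This is positive, because we were free to take $C'_{12}/C'_{11}$ as large as we liked.

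\emph{A new site.} Suppose that Lemma~\ref{lem:Q} creates the nodes $i$ and $i+1$. We claim that $\theta>0$ can be chosen so that $(\theta,1)E>0$ and so that each row of
\begin{equation}\label{five}
e_2^TB',\qquad-\beta_0B',\qquad-\beta_1B'
\end{equation}
is a positive multiple of some $(\theta',1)$ with $\theta'>\theta$.

If the second row of $E$ is positive, every small $\theta$ works. The remaining case is that of an even exponent in the proof of Theorem~\ref{thm:four}. There the last two matrices in \eqref{five} are, up to positive factors, arbitrarily close to $DqB'$ and $-qB'$, which are fixed before $t$. So we first choose $\theta$ and then take $t$ large. By \eqref{Ek}, this gives $(\theta,1)E>0$.

Let $\kappa^L$ equal $B_Qe_2$ on $\{i-4,i-3\}$, equal $-\beta_0B_Qe_2$ on $P=\{i-2,i-1\}$, and vanish elsewhere. It is positive exactly at $i-3,i-2,i-1$. For $y\in\R^2$, let $\gamma(y)$ equal $-\hat\beta_0y$ on $P$, equal $y$ on $\{i,i+1\}$, and vanish elsewhere. By \eqref{type} and back substitution, $\hat Z^{m-1}\gamma(y)=0$. By \eqref{BP}, the last column of $\hat A$ is $\kappa^L+\gamma(D_\eps e_2)$. Since $\hat Z^{m-1}\hat A=0$, we get $\hat Z^{m-1}\kappa^L=0$.

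The matrix $\hat A-\kappa^L\rho$ differs from $\hat A$ only in the following entries.
\begin{itemize}
\item The entry $(i-3,i+1)$ is zero.
\item The entry $(i-3,i)$ is $\eps^{s+1}(B'_{21}-\theta B'_{22})>0$.
\item On $P$, column $i$ is $\simeq-\beta_0B'(e_1-\theta e_2)>0$.
\item On $P$, column $i+1$ is $-\hat\beta_0D_\eps e_2\simeq-\beta_1B'Ee_2$. This is positive because $\theta'E_{12}+E_{22}>\theta E_{12}+E_{22}>0$.
\end{itemize}
Also, the entries $i$ and $i+1$ of $\rho(\hat A-\kappa^L\rho)$ are $(\theta,1)D_\eps>0$. Finally, let $\kappa^0=\kappa^R$ be a sufficiently small positive multiple of $\gamma(e_1)\ge0$. Then b) and c) hold, and a) holds with the two indices of $P$.
\end{proof}

\begin{theorem}\label{thm:strong}
Let $b\ge5$ and $N\ge2$. There is a strongly connected zero-spread Laplacian of size $N$ and bandwidth $b$ with $m(L)\le\lceil (N+1)/b\rceil$.
\end{theorem}

\begin{proof}
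If $N\le b+1$, take $L=I-\frac1N\ones\ones^T$. Otherwise let $m=\lceil (N+1)/b\rceil\ge2$, so that
\[
\max\{b+2,(m-1)b\}\le N\le mb-1.
\]
This implies $N\ge4m-1$, except when $(N,b)=(10,5)$. Take the matrix $A$ of Lemma~\ref{lem:relay} with size $n=4m-1$, or with size $n=9$ in the exceptional case. In both cases its index is $m$. A matrix of size $4m-1$ has $m$ sites, and $4m-1+m(b-4)=mb-1$. So we can insert $g_i\in\{0,\dots,b-4\}$ relays between the nodes $i$ and $i+1$ at each site, and reach $N$ nodes in total. In the exceptional case one relay suffices.

For a relay $r$ at site $i$, put $\rho_r=\rho$ and $\kappa_r=\kappa^0/g_i$. Add $\kappa^L$ to $\kappa_r$ if $r$ is the leftmost relay of its site, and add $\kappa^R$ if it is the rightmost. Define $\Phi\in\R^{N\times n}$ and $\Psi\in\R^{n\times N}$ as follows. For an old node $j$, the row of $\Phi$ is $e_j^T$ and the column of $\Psi$ is $(A-\sum_r\kappa_r\rho_r)e_j$. For a relay $r$, they are $\rho_r$ and $\kappa_r$. Then $\Psi\Phi=A$. Put $\tilde A=\Phi\Psi$.

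\emph{Spectrum and index.} The matrices $\tilde A$ and $A$ have the same nonzero eigenvalues. Moreover $Z^{m-1}\Psi=0$, so
\[
\tilde A^m=\Phi(\Pi+Z^{m-1})\Psi=\Phi\Pi\Psi
\]
has rank one. Hence the Jordan blocks of $\tilde A$ have size at most $m$.

\emph{Signs and connectivity.} The row of an old node is the corresponding row of $\Psi$, and its off-diagonal entries are nonnegative by b). The row of a relay is $\rho_r\Psi$, which is nonnegative by b) and c). By b), consecutive old nodes are still linked in both directions. By a) and c), each relay has an arc to an old node and an arc from an old node. So $\tilde A$ is irreducible.

\emph{Bandwidth.} Two old nodes whose indices differ by at most $4$ have the relays of at most one site between them. Their new distance is therefore at most $b$. The old rows that meet the column of a relay at site $i$ lie in $[i-3,i+4]$, at distance at most $g_i+3$.

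It remains to check the row of a relay at site $i$, which is a combination of the rows $i$ and $i+1$. To the left of node $i-3$, these rows can be nonzero in only one place. This is node $i-4$ if that site has no relays, and otherwise, by b), the rightmost relay of that site. In both cases it is the position just before node $i-3$. In the same way, they reach no further to the right than the position just after node $i+4$. These positions are within distance $g_i+4\le b$ of every relay at site $i$.

Now apply \eqref{toL} to $\tilde A$.
\end{proof}

We can now show that this construction is optimal up to one unit, and treat any number of leaders.

\begin{theorem}\label{thm:main}
Let $b\ge5$, $N\ge2$ and $1\le c\le N$. Then \eqref{main1} and \eqref{main2} hold. In particular,
\[
\mu(N,b,N)=\ceil{\frac{N-1}{b}}\qquad\text{if }N\not\equiv0,1\pmod b.
\]
\end{theorem}

\begin{proof}
For the lower bounds we follow \cite[Theorem 7]{DEP}, which covers $c=1$ and $c=2$. If $m=m(L)$, then $(I-L)^m=\ones w^T$ has bandwidth $mb$. Its first and last rows show that every leader lies in $[N-mb,\,mb+1]$. Hence $c\le2mb+2-N$, which gives both lower bounds. The upper bound in \eqref{main1} is Theorem~\ref{thm:strong}.

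For the upper bound in \eqref{main2}, put $k=\lceil (c+1)/b\rceil$, so that $c\le kb-1\le c+b-1$. If $N\le kb-1$, Theorem~\ref{thm:strong} gives a network with $N$ leaders and $m(L)\le k\le\lceil (N+c+2)/(2b)\rceil$.

Otherwise, use Theorem~\ref{thm:strong} to build a core of $kb-1$ nodes, and divide the other nodes as evenly as possible between its two sides. Give each of them a single input of weight $1$. It comes from the node $b$ places closer to the core, or from the nearest core node if that is nearer. Following inputs, every node reaches the core in at most $\ell=\lceil (N-kb+1)/(2b)\rceil$ steps. So all rows of $(I-L)^{k+\ell}$ are equal. Thus $L$ has zero spread and $kb-1\ge c$ leaders, and
\[
m(L)\le k+\ell=\ceil{\frac{N+kb+1}{2b}}\le\ceil{\frac{N+c+b+1}{2b}}.
\]
Since $b+3\le2b$, both cases give \eqref{main2}.
\end{proof}

\begin{example}
Let $N=999$ and $b=10$. With a single central leader, the optimal value is $50$. If at least $499$ agents must be leaders, the proof above gives the optimal value $75$. If all agents must be leaders, it is $100$.
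\end{example}

\begin{remark}
For $b\ge5$ and $N\not\equiv0,1\pmod b$, the iteration $y\mapsto(I-L)y$ reaches exact consensus in a number of steps equal to the diameter of the band, and every initial value has positive weight in the result. Hendrickx, Jungers, Olshevsky and Vankeerberghen \cite{HJOV} study consensus in diameter time with a different matrix, of arbitrary signs, at each step. They show that it is possible on paths and distance-regular graphs, and impossible on some other graphs. Delvenne, Carli and Zampieri \cite{DCZ} attain it with a single matrix on de Bruijn graphs. Those works compute the arithmetic mean, whereas our iteration computes a weighted mean.
\end{remark}

\begin{remark}
The small parameters are chosen one after another, so some arcs and some leaders have very small weights, for which we give no lower bound. Our results concern the Jordan structure. They do not estimate the constants in the decay bounds for the transient.
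\end{remark}

\section{Conclusions}
For zero-spread Laplacians of bandwidth $b\ge5$ with at least $c$ leaders, we have found the smallest possible size of the largest Jordan block to within one unit. It grows linearly with $c$, from the value of about $N/(2b)$ in \cite{DEP} to about $N/b$. For strongly connected networks it is exactly the diameter of the band when $N\not\equiv0,1\pmod b$. We leave open the last unit in the remaining cases, the bandwidths $2$ and $3$, and the problem in which all agents must have equal weight.

\begin{thebibliography}{9}
\bibitem{BVV} H. Bergsma, K. N. Vander Meulen, and A. Van Tuyl, ``Potentially nilpotent patterns and the Nilpotent-Jacobian method,'' \emph{Linear Algebra Appl.}, vol. 436, pp. 4433--4445, 2012.
\bibitem{DCZ} J.-C. Delvenne, R. Carli, and S. Zampieri, ``Optimal strategies in the average consensus problem,'' \emph{Systems Control Lett.}, vol. 58, pp. 759--765, 2009.
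\bibitem{DEP} L. Dieci, C. Elia, and A. Pugliese, ``On the optimal Laplacian Jordan structure for synchronizability,'' arXiv:2608.07286, 2026.
\bibitem{HJOV} J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, ``Graph diameter, eigenvalues, and minimum-time consensus,'' \emph{Automatica}, vol. 50, 2014; arXiv:1211.6324.
\bibitem{LM} D. Lind and B. Marcus, \emph{An Introduction to Symbolic Dynamics and Coding}. Cambridge University Press, 1995.
\bibitem{NM06} T. Nishikawa and A. E. Motter, ``Maximum performance at minimum cost in network synchronization,'' \emph{Physica D}, vol. 224, pp. 77--89, 2006.
\bibitem{NM10} T. Nishikawa and A. E. Motter, ``Network synchronization landscape reveals compensatory structures, quantization, and the positive effect of negative interactions,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 107, pp. 10342--10347, 2010.
\bibitem{PC} L. M. Pecora and T. L. Carroll, ``Master stability functions for synchronized coupled systems,'' \emph{Phys. Rev. Lett.}, vol. 80, pp. 2109--2112, 1998.
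\end{thebibliography}

\end{document}
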